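\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newenvironment{pf}{\par\noindent\textbf{Proof~~}}{\hfill$\blacksquare$\par\medskip}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}

\title{Critical control amplitude for a wave equation\\ with non-collocated disturbance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how strong a boundary control must be to keep the energy of a one-dimensional wave equation bounded when an unknown bounded disturbance acts away from the actuator. Throughout, the anti-damping is constant, possibly zero, and all modes oscillate. For a conservative string with a nonresonant potential, which is the generic case, we compute the critical ratio between the two amplitudes. It is the larger of two numbers: the total mass of the point forces, and the supremum over the modes of the ratio between disturbance gain and control gain. Without potential, the critical ratio is the total mass of the whole load, which can be larger by any factor. Above these thresholds the sign feedback alone limits the energy to linear growth; below them no control prevents quadratic growth along a sequence of times. For unstable strings starting from rest we obtain lower bounds, an exact formula for one family, and convergence to the nonresonant formula as the instability vanishes. The proofs combine Kronecker's theorem, Ingham's inequality and wave packets.
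\end{abstract}

\section{Introduction}

\textbf{Background.} Every actuator has a limited force, so it matters how much force is needed to withstand a disturbance. Guzm\'an, Huerta and Parada \cite{GHP} stabilize, at any prescribed rate, an unstable wave equation whose boundary input carries an unknown disturbance bounded by $P$. They add to the backstepping feedback of \cite{SCK} a multivalued sign term of amplitude exactly $P$. This one-to-one exchange uses that control and disturbance act at the same point. We ask what the exchange ratio becomes when they do not.

\medskip
\textbf{A wave equation with non-collocated disturbance.} Let $L>0$, let $\lambda\ge0$ be a constant and let $\beta\in C([0,L])$. The disturbance is $p(t)$ and the control is $U(t)$. All data are real. We study two configurations.

$\bullet$ Dirichlet-Neumann case. Given $g\in L^1(0,L)$, numbers $a_0,\dots,a_J$ and distinct points $x_1,\dots,x_J\in(0,L)$,
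\begin{equation}\label{DN}
\left\{\begin{array}{l}
u_{tt}=u_{xx}+2\lambda u_t+\beta(x)u+p(t)\Big(g(x)+\sum_{j=1}^Ja_j\delta_{x_j}\Big),\\[1ex]
u(t,0)=0,\quad u_x(t,L)=a_0p(t)+U(t),
\end{array}\right.
\end{equation}
with energy $E=\frac12\int_0^L(u_t^2+u_x^2)\,dx$. The disturbance of \cite{GHP} corresponds to $a_0=1$, $J=0$ and $g=0$.

$\bullet$ Dirichlet-Dirichlet case. The disturbance moves the opposite end,
\begin{equation}\label{DD}
\left\{\begin{array}{l}
u_{tt}=u_{xx}+2\lambda u_t+\beta(x)u,\\[1ex]
u(t,0)=p(t),\quad u(t,L)=U(t),
\end{array}\right.
\end{equation}
and the energy suited to bounded inputs is $E=\frac12(\|u\|_{L^2}^2+\|u_t\|_{H^{-1}}^2)$.

\medskip
Two assumptions are in force in the whole paper.

\noindent\textbf{(A1)} $p$ is measurable and $|p|\le P$, where $P>0$.

\noindent\textbf{(A2)} The operator $-\partial_x^2-\beta-\lambda^2$, with the homogeneous boundary conditions of the case considered, has positive eigenvalues $\omega_1^2<\omega_2^2<\cdots$.

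We take $\omega_n>0$ and denote by $\phi_n$ the $L^2$-normalized eigenfunctions with $\phi_n'(0)>0$. The spectrum of the plant is $\{\lambda\pm i\omega_n\}$, so it is conservative if $\lambda=0$ and unstable if $\lambda>0$. When $\lambda=0$, we call $\beta$ \emph{nonresonant} if
\begin{equation}\label{NR}
\pi/L,\ \omega_1,\ \omega_2,\ \dots\quad\text{are linearly independent over }\mathbb Q .
\end{equation}
For any $\beta$, all but countably many of the shifts $\beta+\xi$ that satisfy \textbf{(A2)} are nonresonant (Remark \ref{generic}).

\medskip
\textbf{Critical amplitude.} A persistent disturbance away from the actuator keeps the string moving, so the goal is bounded energy. Solutions start from rest unless we say otherwise. For $\lambda=0$ this is no restriction, since free solutions are bounded. A law $p\mapsto U$ is \emph{causal} if $U|_{(0,t)}$ depends only on $p|_{(0,t)}$ for every $t$. We define
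\begin{align*}
\rho_+&=\inf\{R\ge0:\text{ some causal law gives }|U|\le RP\text{ and }\textstyle\sup_p\sup_tE(t)<\infty\},\\
\rho_-&=\inf\{R\ge0:\text{ for each $p$ there is a $U$ with }|U|\le RP\text{ and }\textstyle\sup_tE(t)<\infty\}.
\end{align*}
In $\rho_-$ the control may know the entire future of $p$. A lower bound for $\rho_-$ therefore applies to every feedback, including nonlinear and multivalued ones. We have $\rho_-\le\rho_+$. When they agree, we call their value $\rho$ the \emph{critical ratio}. Remark \ref{real} explains how the past of $p$ is recovered from the state.

\medskip
\textbf{Earlier work.} Table \ref{lit} lists the closest works we know.

\begin{table}[h]
\centering
\begin{tabular}{c|c|c}
System & Disturbance at the actuator & Disturbance elsewhere\\ \hline
Finite-dimensional & \cite{DH} & \cite{Ma,WS,Lim}\\
Hyperbolic equation & \cite{GHP,CGP,ZW,HP,CMM} & \cite{SFP}
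\end{tabular}
\caption{Disturbance rejection and bounded controls.}\label{lit}
\end{table}

For hyperbolic equations, the works in the first column treat disturbances at the controlled or damped end, and \cite{SFP} gives sufficient conditions for input-to-state stability under saturated control. In finite dimension, \cite{DH,Ma} study the dry friction needed against a harmonic load. The work \cite{WS} treats saturated control with disturbances restricted at the eigenfrequencies, and \cite{Lim} obtains necessary conditions on the disturbance size by testing along eigenvectors.

The asymptotic theory of reachable sets used by Fedorov and Ovseevich, for oscillators \cite{FO1} and for a homogeneous string \cite{FO2}, concerns undisturbed systems. For finitely many oscillators, however, the modal term of \eqref{main} below can be read off from it. To our knowledge, the critical ratio has not been determined for a wave equation with non-collocated disturbance. We shall see that it is not always the limit of the critical ratios of the modal truncations.

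\medskip
\textbf{Contribution of this paper.} For \eqref{DN}, the ratio between the gains of $p$ and $U$ on the $n$-th mode is
\begin{equation}\label{mn}
m_n=a_0+\frac1{\phi_n(L)}\Big(\int_0^Lg\phi_n\,dx+\sum_{j=1}^Ja_j\phi_n(x_j)\Big).
\end{equation}
Our main result, Theorem \ref{T1}, states that if $\lambda=0$ and $\beta$ is nonresonant, then
\begin{equation}\label{main}
\rho=\max\Big\{\sum_{j=0}^J|a_j|,\ \sup_n|m_n|\Big\}.
\end{equation}
Thus the costs of the infinitely many modes do not add up, nor do they add to the cost of the point forces. In contrast, $\rho=\sum_j|a_j|+\|g\|_{L^1}$ if $\lambda=0$ and $\beta=0$. For a uniform load, an arbitrarily weak nonresonant constant potential lowers the required force by the factor $2/\pi$. For oscillating loads the factor can be arbitrarily small.

The theorem also gives a variational formula for $\lambda=0$, every $\beta$ and purely distributed loads. In all these conservative cases, the sign feedback alone has the optimal threshold for preventing quadratic energy growth. For $\lambda>0$, the amplitude $P$ in \cite{GHP} depends on exact collocation. A unit point force at $x_1<L$ requires at least $Pe^{\lambda L}\cosh(\lambda x_1)$, which tends to $P(1+e^{2\lambda L})/2$ as $x_1\to L$. Theorem \ref{T2} treats \eqref{DD}.

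Several tools are borrowed. Interpolation by measures of least variation is the basis of $L^1$-optimal control \cite{DP}. The use of Kronecker's theorem is that of the theory of Kronecker and Helson sets \cite[Chapter 5]{Ru}. The averaging in Proposition \ref{interp} is in the spirit of \cite{ABJS}.

\medskip
\textbf{Organization of this paper.} Section \ref{sDN} treats \eqref{DN}. The laws are designed in Section \ref{design}, the lower bounds are proved in Section \ref{opt}, the sign feedback is studied in Section \ref{ssign}, and the main result is stated in Section \ref{concl}. Section \ref{sDD} treats \eqref{DD}, and Section \ref{rem} lists what remains open.

\section{Dirichlet-Neumann case}\label{sDN}

We first put \eqref{DN} in diagonal form. Let $k_n=(n-\frac12)\pi/L$. The classical Sturm-Liouville asymptotics read
\begin{equation}\label{asy}
\omega_n=k_n+O(1/n),\qquad \phi_n(x)=\sqrt{2/L}\,\sin(k_nx)+O(1/n).
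\end{equation}
They are uniform in $x$ and locally uniform in $\beta+\lambda^2\in C([0,L])$, on which each $\omega_n$ and $\phi_n$ depends continuously. As $\phi_n(L)\ne0$, the numbers $|\phi_n(L)|$ are bounded above and away from zero, and $m=(m_n)$ is bounded.

Set $u_n=\int_0^Lu\phi_n\,dx$, $s_n=\lambda+i\omega_n$ and $z_n=(u_n'-\overline{s_n}u_n)/\phi_n(L)$. Testing \eqref{DN} with $\phi_n$ gives
\begin{equation}\label{modal}
z_n'=s_nz_n+U+m_np,\qquad n\ge1 .
\end{equation}
Moreover,
\[
\sum_n\phi_n(L)^2|z_n|^2=\int_0^L\big[(u_t-\lambda u)^2+u_x^2-(\beta+\lambda^2)u^2\big]dx .
\]
By \textbf{(A2)}, $\|z\|_2^2$ is therefore equivalent to $E$. Here and below, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are norms of sequences.

Let $\cM$ be the space of finite real measures with compact support in $[0,\infty)$. For $\nu\in\cM$ we write
\[
\widehat\nu_n=\int e^{-i\omega_nr}\,d\nu(r),\qquad \|\nu\|_\lambda=\int e^{\lambda r}\,d|\nu|(r),\qquad\|\nu\|=\int d|\nu| .
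\]
Integrable functions are identified with measures.

We use Ingham's theorem \cite{In}: if real numbers $\xi_n$ are at mutual distance at least $\gamma>0$ and $T_0>2\pi/\gamma$, then $\int_0^{T_0}|\sum c_ne^{i\xi_nt}|^2dt$ is equivalent to $\sum|c_n|^2$, with constants depending only on $\gamma$ and $T_0$. By \textbf{(A2)} and \eqref{asy}, it applies to $\{\pm\omega_n\}$. By duality we obtain two facts.

\medskip
\noindent\textbf{(I1)} $\|\widehat h\|_2\le C_T\|h\|_{L^2(0,T)}$ for all $T>0$ and $h\in L^2(0,T)$.

\noindent\textbf{(I2)} Every $e\in\ell^2$ equals $\widehat h$ for some real $h\in L^2(0,T_0)$ with $\|h\|_{L^1}\le C_0\|e\|_2$.
\medskip

For \textbf{(I2)}, prescribe the values $e_n$ at $\omega_n$ and $\overline{e_n}$ at $-\omega_n$, and take the real part. Both $T_0$ and $C_0$ are locally uniform in $\beta+\lambda^2$. By \textbf{(I1)}, system \eqref{modal} is well-posed in $C([0,\infty);\ell^2)$ for $U,p\in L^2_{\rm loc}$. This is our notion of solution.

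We encode the load in a measure on $[0,2L)$,
\[
\mu=\sigma+\frac12\int_0^Lg(x)(\delta_{L-x}-\delta_{L+x})\,dx,\qquad
\sigma=a_0\delta_0+\frac12\sum_{j=1}^Ja_j(\delta_{L-x_j}-\delta_{L+x_j}).
\]
Then $\mu-\sigma\in L^1(0,2L)$ and
\begin{equation}\label{masses}
\|\sigma\|_\lambda=|a_0|+e^{\lambda L}\sum_{j=1}^J|a_j|\cosh(\lambda x_j),\qquad
\|\mu\|_\lambda=\|\sigma\|_\lambda+e^{\lambda L}\int_0^L|g|\cosh(\lambda x)\,dx .
\end{equation}
Since $e^{2ik_nL}=-1$, we have
\[
\frac{\sin(k_nx)}{\sin(k_nL)}=\cos(k_n(L-x))=\tfrac12e^{-ik_n(L-x)}-\tfrac12e^{-ik_n(L+x)} .
\]
Hence \eqref{mn} and \eqref{asy} yield
\begin{equation}\label{mmu}
m_n=\int e^{-ik_nr}\,d\mu(r)+O(1/n)=\widehat\mu_n+O(1/n),
\end{equation}
and there is no remainder if $\beta=-\lambda^2$.

\subsection{Feedback design}\label{design}

Inputs are extended by zero to $t<0$. For $\nu\in\cM$ we put $(F_\nu V)(t)=\int e^{\lambda r}V(t-r)\,d\nu(r)$. On the $n$-th mode this filter acts as multiplication by $\widehat\nu_n$, up to a bounded error.

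\begin{lem}\label{filter}
Let $\nu\in\cM$ be supported in $[0,T]$, let $V\in L^2_{\rm loc}$, and let $y_n'=s_ny_n+\widehat\nu_nV-F_\nu V$ with $y_n(0)=0$. Then $\|y(t)\|_2\le C\|V\|_{L^2(t-T,t)}$, with $C$ independent of $t$ and $V$. In particular, if $\widehat\nu=m$, the law $U=-F_\nu p$ shows that $\rho_+\le\|\nu\|_\lambda$.
\end{lem}

\begin{pf}
Duhamel's formula and Fubini's theorem give
\[
y_n(t)=\int e^{-i\omega_nr}\Big(\int_0^re^{s_n\tau}V(t-\tau)\,d\tau\Big)d\nu(r).
\]
Apply \textbf{(I1)} to the inner integral and Minkowski's inequality to the outer one.
\end{pf}

We are thus led to the interpolation cost of a complex sequence $e$,
\[
\cN(e)=\inf\{\|\nu\|:\ \nu\in\cM,\ \widehat\nu=e\}\in[0,\infty].
\]
It is subadditive, absolutely homogeneous for real scalars, and submultiplicative by convolution. It satisfies $\|e\|_\infty\le\cN(e)\le C_0\|e\|_2$.

Let $\cS$ be the set of sequences $e$ for which $\cN(e-e')$ can be made arbitrarily small with $e'$ finitely supported. This is a real vector space of sequences tending to zero, and it contains $\ell^2$. By \textbf{(I1)} and the density of $L^2$ in $L^1$, it contains $\widehat h$ for all $h\in L^1(0,2L)$. Therefore \eqref{mmu} gives
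\begin{equation}\label{dec}
m-\widehat\sigma\in\cS .
\end{equation}
In particular $\cN(m)<\infty$, and so $\rho_+<\infty$.

\begin{lem}\label{cut}
For all $N\ge1$ and $\varepsilon>0$ there is a finitely supported sequence $\chi$ with $\chi_n=1$ for $n\le N$ and $\cN(\chi)<1+\varepsilon$.
\end{lem}

\begin{pf}
Let $\delta=\varepsilon/(2C_0)$ and let $h$ be the uniform probability density on $(0,\tau)$. For small $\tau$ we have $\sum_{n\le N}|\widehat h_n-1|^2<\delta^2$. By \textbf{(I1)} there is $N'>N$ with $\sum_{n>N'}|\widehat h_n|^2<\delta^2$. Let $\chi_n$ equal $1$ for $n\le N$, $\widehat h_n$ for $N<n\le N'$, and $0$ for $n>N'$. Then $\cN(\chi)\le1+C_0\|\chi-\widehat h\|_2<1+\varepsilon$.
\end{pf}

The next lemma contains the mechanism behind \eqref{main}. A delay by a multiple of $4L$ is invisible at high frequency, but it can turn the low modes by any phases.

\begin{lem}\label{kron}
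Let $\lambda=0$ and let $\beta$ be nonresonant. If $w_1,\dots,w_N\in\mathbb C$ have modulus less than $1$, there is a probability measure $\theta\in\cM$ with $\widehat\theta_n=w_n$ for $n\le N$ and $\widehat\theta-1\in\ell^2$.
\end{lem}

\begin{pf}
By \eqref{NR} and Kronecker's theorem, the points $(e^{-4iLj\omega_n})_{n\le N}$, $j=1,2,\dots$, are dense in the $N$-torus. Their convex hull is then dense in the closed unit polydisc. In finite dimension a convex set contains the interior of its closure, so $w$ is a finite convex combination of these points. Let $\theta$ be the same combination of the measures $\delta_{4Lj}$. As $e^{-4iLk_n}=1$, \eqref{asy} gives $\widehat\theta_n=1+O(1/n)$.
\end{pf}

\begin{prop}\label{interp}
Let $\lambda=0$ and let $\beta$ be nonresonant. Then $\rho_+\le\cN(m)\le\max\{\|\sigma\|,\|m\|_\infty\}$.
\end{prop}

\begin{pf}
The first inequality follows from Lemma \ref{filter}. We prove the second in three steps.

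\medskip
$\bullet$ \underline{The cost equals the supremum norm on $\cS$.} Let $e$ be finitely supported and let $R>\|e\|_\infty$. Take $\chi$ from Lemma \ref{cut}, equal to $1$ on the support of $e$. Then take $\theta$ from Lemma \ref{kron} with $\widehat\theta=e/R$ on the support of $\chi$. We have $e=R\chi\widehat\theta$, so $\cN(e)\le R(1+\varepsilon)$. Hence $\cN(e)=\|e\|_\infty$, and by approximation
\begin{equation}\label{iso}
\cN(e)=\|e\|_\infty\quad\text{for every }e\in\cS .
\end{equation}

$\bullet$ \underline{Matching the low modes and the point forces with the same mass.} Fix $R>\max\{\|\sigma\|,\|m\|_\infty\}$. By adding the two terms $\pm\frac12(R-\|\sigma\|)\delta_0$, we write $\sigma$ as a finite sum $\sum_l\alpha_l\delta_{r_l}$ with $\alpha_l\neq0$ and $\sum_l|\alpha_l|=R$. The points $r_l$ may repeat. Given $N$, Lemma \ref{kron} provides probability measures $\theta_l$ with
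\[
(\widehat{\theta_l})_n=\frac{\alpha_l}{|\alpha_l|}\,e^{i\omega_nr_l}\,\frac{m_n}{R}\quad(n\le N),\qquad\widehat{\theta_l}-1\in\ell^2 .
\]
The measure $\nu=\sum_l\alpha_l\,\delta_{r_l}*\theta_l$ satisfies $\|\nu\|\le R$, $\widehat\nu_n=m_n$ for $n\le N$, and $\widehat\nu-\widehat\sigma\in\ell^2$. By \eqref{dec}, the error $m-\widehat\nu$ belongs to $\cS$. It vanishes for $n\le N$ and is bounded by $2R$.

\medskip
$\bullet$ \underline{Averaging out the intermediate modes.} Fix an integer $K\ge1$ and put $N_1=1$. Given $N_j$, let $\nu_j$ be the measure just constructed with $N=N_j$, and let $e^j=m-\widehat{\nu_j}$. Choose $N_{j+1}>N_j$ so that $|e^j_n|\le R/K$ for $n>N_{j+1}$.

The inequality $|e_n^j|>R/K$ forces $N_j<n\le N_{j+1}$, so for each $n$ it holds for at most one $j$. Hence $e=\frac1K\sum_{j=1}^Ke^j\in\cS$ satisfies $\|e\|_\infty\le3R/K$. Since $m=\frac1K\sum_{j=1}^K\widehat{\nu_j}+e$, \eqref{iso} gives $\cN(m)\le R+3R/K$. We let $K\to\infty$ and then decrease $R$.
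\end{pf}

Although \eqref{NR} is an arithmetic condition, the resulting bound is stable under perturbation of the plant.

\begin{prop}\label{pert}
Let $\beta^0$ satisfy \textbf{(A2)} and \eqref{NR} for $\lambda=0$, with frequencies $\omega^0_n$ and ratios $m_n^0$. As $(\lambda,\beta)\to(0,\beta^0)$ in $[0,\infty)\times C([0,L])$, we have $\limsup\rho_+\le\max\{\|\sigma\|,\|m^0\|_\infty\}$.
\end{prop}

\begin{pf}
Let $R$ exceed this maximum. Proposition \ref{interp} gives $\nu$, supported in some $[0,T]$ with $T\ge T_0$, such that $\|\nu\|\le R$ and $\int e^{-i\omega^0_nr}d\nu=m_n^0$. For the perturbed plant,
\[
m_n-\widehat\nu_n=(m_n-m_n^0)+\int\big(e^{-i\omega_n^0r}-e^{-i\omega_nr}\big)d\nu(r).
\]
By \eqref{asy} and \eqref{mmu} this is $O(1/n)$, uniformly near $(0,\beta^0)$. It also tends to zero for each $n$. Thus $\|m-\widehat\nu\|_2\to0$. Correcting $\nu$ with \textbf{(I2)} and using Lemma \ref{filter}, we get $\rho_+\le e^{\lambda T}(R+C_0\|m-\widehat\nu\|_2)\to R$.
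\end{pf}

For distributed loads, a nonlinear law allows us to drop \eqref{NR}. Given a finitely supported complex sequence $c$, let
\[
f_c(t)=\re\sum_nc_ne^{-i\omega_nt},\qquad
\langle f\rangle=\begin{cases}\lim_{T\to\infty}\frac1T\int_0^T|f|\,dt&\text{if }\lambda=0,\\[0.5ex]
\int_0^\infty e^{-\lambda t}|f|\,dt&\text{if }\lambda>0.\end{cases}
\]
The limit exists because $|f_c|$ is almost periodic. Also $\langle f_c\rangle>0$ for $c\ne0$, because $f_c$ is bounded and has positive mean square. Writing $mc=(m_nc_n)$, we define
\begin{equation}\label{star}
\rho_*=\sup_{c\ne0}\frac{\langle f_{mc}\rangle}{\langle f_c\rangle}.
\end{equation}
Testing with a single mode gives $\rho_*\ge\|m\|_\infty$.

\begin{prop}\label{distr}
If $\lambda=0$ and $\sigma=0$, then $\rho_+\le\rho_*$.
\end{prop}

\begin{pf}
We may assume $\rho_*<\infty$. Let $\varepsilon>0$. By \eqref{dec}, $m=m'+\widehat\nu$ with $m'$ finitely supported and $\|\nu\|<\varepsilon$. We have $f_{\widehat\nu c}(t)=\int f_c(t+r)\,d\nu(r)$, and the mean is invariant under translations. Hence $\langle f_{m'c}\rangle\le(\rho_*+\varepsilon)\langle f_c\rangle$.

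Lemma \ref{cut} gives $\eta\in\cM$ and $N$ such that $\|\eta\|<1+\varepsilon$, $\widehat\eta=1$ on the support of $m'$, and $\widehat\eta_n=0$ for $n>N$. On $\mathbb C^N$, the functions $c\mapsto\frac1T\int_0^T|f_c|\,dt$ are uniformly Lipschitz. They therefore converge to the norm $\langle f_c\rangle$ uniformly on bounded sets. A translation in time only changes the phases of the $c_n$. So, with $R=\rho_*+2\varepsilon$, there is $T>0$ such that
\[
P\int_{jT}^{(j+1)T}|f_{m'c}|\,dt\le RP\int_{(j+1)T}^{(j+2)T}|f_c|\,dt\qquad\text{for all }c\in\mathbb C^N,\ j\ge0 .
\]
The two sides are the support functions of the symmetric compact convex sets
\[
\Big\{\Big(m_n'\int_{jT}^{(j+1)T}e^{-i\omega_nt}p\,dt\Big)_{n\le N}:|p|\le P\Big\},\qquad
\Big\{\Big(\int_{(j+1)T}^{(j+2)T}e^{-i\omega_nt}V\,dt\Big)_{n\le N}:|V|\le RP\Big\}.
\]
The first set is thus contained in the second.

Put $V=0$ on $(0,T)$. On $((j+1)T,(j+2)T)$, let $V$ be the function of least $L^2$ norm with $|V|\le RP$ whose vector is opposite to the one produced by $p$ on the preceding interval. This law is causal. For $n\le N$, the integrals $\int_0^te^{-i\omega_n\tau}(V+m_n'p)\,d\tau$ are bounded uniformly in $t$ and $p$.

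Finally, let $U=F_\eta V-F_\nu p$. Then $|U|\le((1+\varepsilon)R+\varepsilon)P$ and
\[
U+m_np=(F_\eta V-\widehat\eta_nV)+(\widehat\nu_np-F_\nu p)+\widehat\eta_n(V+m_n'p).
\]
By Lemma \ref{filter}, the first two terms produce uniformly bounded solutions of \eqref{modal}. The third does so by construction. We let $\varepsilon\to0$.
\end{pf}

\begin{rem}\label{real}
No sensor for $p$ is needed. If $m_n\ne0$, its past is given by $p=(z_n'-s_nz_n-U)/m_n$. For $\lambda=0$ this information may even arrive with any fixed delay $\tau$, which we round up to a multiple of $4L$. Indeed, by Lemma \ref{filter} with $\nu=\delta_\tau$, delaying the control amounts to replacing $m_n$ by $e^{i\omega_n\tau}m_n$. This preserves \eqref{dec}, $\|m\|_\infty$ and $\rho_*$, and it preserves $m$ itself if $\beta=0$. The proofs of Propositions \ref{interp} and \ref{distr} apply unchanged to complex $m$.
\end{rem}

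\subsection{Optimality}\label{opt}

We now construct disturbances that defeat all controls at once.

\begin{prop}\label{lower}
Let $0\le M<P\max\{\rho_*,\|\sigma\|_\lambda\}$. There is a disturbance satisfying \textbf{(A1)} such that, for every measurable $U$ with $|U|\le M$,
\begin{equation}\label{growth}
\limsup_{t\to\infty}t^{-2}E(t)>0\ \text{ if }\lambda=0,\qquad\liminf_{t\to\infty}e^{-2\lambda t}E(t)>0\ \text{ if }\lambda>0 .
\end{equation}
\end{prop}

\begin{pf}
For finitely supported $c$, equation \eqref{modal} gives
\[
\re\sum_nc_n\big[e^{-s_nT}z_n(t_0+T)-z_n(t_0)\big]=\int_0^Te^{-\lambda t}\big[U(t_0+t)f_c(t)+p(t_0+t)f_{mc}(t)\big]dt .
\]
Suppose that, for $t\in(0,T)$, $p(t_0+t)$ equals $P$ where $f_{mc}(t)\ge0$ and $-P$ elsewhere. Then
\begin{equation}\label{key}
\|c\|_2\big(e^{-\lambda T}\|z(t_0+T)\|_2+\|z(t_0)\|_2\big)\ge I_T(c):=\int_0^Te^{-\lambda t}\big(P|f_{mc}|-M|f_c|\big)dt .
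\end{equation}

$\bullet$ \underline{The case $M<P\rho_*$.} Choose $c$ with $P\langle f_{mc}\rangle>M\langle f_c\rangle$, and use the above disturbance on $(0,\infty)$ with $t_0=0$. As $T\to\infty$, $I_T(c)/T$ has a positive limit if $\lambda=0$, and $I_T(c)$ has a positive limit if $\lambda>0$. Since $z(0)=0$, \eqref{key} implies \eqref{growth}.

\medskip
$\bullet$ \underline{The case $M<P\|\sigma\|_\lambda$.} We use wave packets of increasing frequency. Write $\sigma=\sum_l\alpha_l\delta_{r_l}$, now with distinct $r_l\in[0,2L)$, and fix $t_*\in(\max_lr_l,2L)$. Let $N\to\infty$ along a sequence for which every $e^{-ik_Nr_l}$ has a limit $\zeta_l$.

Let $G(t)=\sum_j\gamma_je^{-i\pi jt/L}$ be a $2L$-periodic Fej\'er kernel centered at $t_*$, with $\int_0^{2L}G\,dt=1$. Put $H(t)=\sum_l\alpha_l\zeta_lG(t+r_l)$. As the order of $G$ grows, the terms of $H$ concentrate at the distinct points $t_*-r_l\in(0,2L)$. Hence
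\[
\kappa:=\frac2\pi\int_0^{2L}e^{-\lambda t}\big(P|H|-MG\big)dt\ \longrightarrow\ \frac2\pi e^{-\lambda t_*}\big(P\|\sigma\|_\lambda-M\big)>0 .
\]
Fix the order so that $\kappa>0$. For large $N$, define $c^N$ by $c^N_{N+j}=\gamma_j$, with zeros elsewhere. Then $\|c^N\|_2=\|\gamma\|_2$. By \eqref{asy}, \eqref{mmu} and the Riemann-Lebesgue lemma,
\[
f_{c^N}(t)=\re\big(e^{-ik_Nt}G(t)\big)+o(1),\qquad f_{mc^N}(t)=\re\big(e^{-ik_Nt}H(t)\big)+o(1),
\]
locally uniformly in $t$. Both functions are bounded uniformly in $N$ and $t$. Averaging over the fast phase, and using that $|\cos|$ has mean $2/\pi$, we obtain
\[
\lim_{N}I_{2LK}(c^N)=\kappa\sum_{j=0}^{K-1}e^{-2\lambda Lj}\qquad\text{for every integer }K\ge1 .
\]

If $\lambda>0$, the tails of the integrals are uniformly small. Hence $I_\infty(c^N)>0$ for large $N$, and we are in the first case.

If $\lambda=0$, let $t_j=2^jL$ for $j\ge1$, and choose $N_j$ with $I_{t_j}(c^{N_j})\ge\kappa t_j/(4L)$. Put $p=0$ on $(0,t_1)$, and on $(t_j,t_{j+1})$ use the disturbance associated with $c^{N_j}$. By \eqref{key} with $t_0=T=t_j$,
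\[
\|z(t_j)\|_2+\|z(2t_j)\|_2\ge\frac{\kappa\,t_j}{4L\|\gamma\|_2}\qquad\text{for every }j\ge1 ,
\]
which proves \eqref{growth}.
\end{pf}

In the absence of dispersion, the distributed part of the load must also be paid in full.

\begin{lem}\label{flat}
If $\beta=-\lambda^2$, then $\rho_*\ge\|\mu\|_\lambda$.
\end{lem}

\begin{pf}
Here $\omega_n=k_n$ and $m=\widehat\mu$. Let $t_*\in(0,2L)$ and let $G$ be a Fej\'er kernel as above. The real trigonometric polynomial $G(t)\cos(\pi(t-t_*)/(2L))$ has frequencies among the $\pm k_n$, so it equals some $f_c$. Then $f_{mc}(t)=\int f_c(t+r)\,d\mu(r)$. Both $|f_c|$ and $|f_{mc}|$ are $2L$-periodic, whence
\[
\rho_*\ge\int_0^{2L}e^{-\lambda t}|f_{mc}|\,dt\Big/\int_0^{2L}e^{-\lambda t}|f_c|\,dt .
\]
Let the order of $G$ tend to infinity. The denominator tends to $e^{-\lambda t_*}$, and $f_c\to\sum_{j\in\mathbb Z}(-1)^j\delta_{t_*+2jL}$ against continuous functions of compact support. In the same sense, $f_{mc}$ converges on $(0,2L)$ to a measure whose restriction to $(0,t_*]$ is the image of $\mu|_{[0,t_*)}$ under $r\mapsto t_*-r$. Lower semicontinuity of the total variation gives $\rho_*\ge\int_{[0,t_*)}e^{\lambda r}d|\mu|$. We let $t_*\to2L$.
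\end{pf}

\subsection{The sign feedback and its well-posedness}\label{ssign}

The laws of Section \ref{design} depend on the plant and on the load. We now consider the feedback
\begin{equation}\label{fric}
U(t)\in-M\sign(u_t(t,L))\quad\text{for almost every }t,\qquad\sign(0)=[-1,1],
\end{equation}
which depends on neither.

\begin{prop}\label{psign}
Let $\lambda=0$ and $M>0$. For every initial state of finite energy and every $p$ satisfying \textbf{(A1)}, the system \eqref{DN}, \eqref{fric} has a unique solution. If $M>\rho_+P$, then $E(t)\le C(E(0)+1+t)$, with $C$ independent of $p$ and of the initial state.
\end{prop}

\begin{pf}
All solutions of \eqref{DN} satisfy the trace estimate
\begin{equation}\label{trace}
\|u_t(\cdot,L)\|_{L^2(t,t+1)}\le C\big(E(t)^{1/2}+\|U\|_{L^2(t,t+1)}+\|p\|_{L^2(t,t+1)}\big).
\end{equation}
Indeed, let first $\beta=0$. For free solutions, \eqref{trace} follows from d'Alembert's formula. A force $V(t)$ applied at $x\in(0,L]$ produces the trace
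\[
\sum_{j\ge0}(-1)^j\big[V(t-2jL-L+x)-V(t-2jL-L-x)\big],
\]
and Minkowski's inequality covers the load $g$. For general $\beta$, we treat $\beta u\in C([t,t+1];L^2)$ as a source and use Duhamel's formula.

Let $W_u=\frac12\int_0^L(u_t^2+u_x^2-\beta u^2)\,dx$, which is equivalent to $E$. If $u$ and $v$ solve \eqref{DN} with the same $p$ and with controls $U$ and $V$, then
\begin{equation}\label{balance}
W_{u-v}(t)=W_{u-v}(0)+\int_0^t(U-V)\big(u_t(\tau,L)-v_t(\tau,L)\big)d\tau .
\end{equation}
For smooth data this is an integration by parts. It extends by density and \eqref{trace}.

Fix $p$, the initial state and $T>0$. By \eqref{trace} and \eqref{balance}, the map $\Phi:U\mapsto u_t(\cdot,L)$ is continuous and monotone on $L^2(0,T)$. For such a map and a nonempty bounded closed convex set $\mathcal K$, there is $U\in\mathcal K$ with $(\Phi U,V-U)_{L^2}\ge0$ for all $V\in\mathcal K$ \cite[Chapter III, Theorem 1.4]{KS}. For $\mathcal K=\{|V|\le M\}$ this inequality is equivalent to \eqref{fric}. Uniqueness follows from \eqref{balance} and the monotonicity of $\sign$. The solutions on the intervals $(0,T)$ therefore define a global one.

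Let now $M>\rho_+P$. There is a control $V$ with $|V|\le M$ whose solution $v$ from rest has energy bounded uniformly in $t$ and $p$. By \eqref{fric}, $(U-V)u_t(\cdot,L)\le0$. Hence \eqref{balance}, and \eqref{trace} applied to $v$, give
\[
W_{u-v}(t)\le W_u(0)+2M\int_0^t|v_t(\tau,L)|\,d\tau\le W_u(0)+C(1+t).
\]
The estimate follows because $v$ has bounded energy.
\end{pf}

\subsection{Conclusion}\label{concl}

The upper and lower bounds combine into our main result.

\begin{thm}\label{T1}
Consider \eqref{DN} under \textbf{(A1)} and \textbf{(A2)}. Let $m_n$ and $\rho_*$ be given by \eqref{mn} and \eqref{star}. Then
\begin{equation}\label{bounds}
\max\Big\{\rho_*,\ |a_0|+e^{\lambda L}\sum_{j=1}^J|a_j|\cosh(\lambda x_j)\Big\}\le\rho_-\le\rho_+<\infty .
\end{equation}
Moreover, $\rho_-=\rho_+=\rho$ in each of the following cases.
\begin{enumerate}
\item[(a)] If $\lambda=0$ and $\beta$ is nonresonant, then
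\[
\rho=\max\Big\{\sum_{j=0}^J|a_j|,\ \sup_n|m_n|\Big\}.
\]
Both $\rho_-$ and $\rho_+$, as functions of $(\lambda,\beta)\in[0,\infty)\times C([0,L])$, are continuous at every such point.
\item[(b)] If $\lambda=0$ and $a_0=\dots=a_J=0$, then $\rho=\rho_*$, whether or not $\beta$ is nonresonant.
\item[(c)] If $\lambda\ge0$ and $\beta=-\lambda^2$, then
\[
\rho=|a_0|+e^{\lambda L}\Big(\sum_{j=1}^J|a_j|\cosh(\lambda x_j)+\int_0^L|g(x)|\cosh(\lambda x)\,dx\Big).
\]
\end{enumerate}
In these three cases, if $M<\rho P$, a single disturbance forces \eqref{growth} for every control with $|U|\le M$. If $M>\rho P$ and $\lambda=0$, the sign feedback \eqref{fric} gives $E(t)=O(t)$ as $t\to\infty$ for every disturbance.
\end{thm}

\begin{pf}
Proposition \ref{lower} and \eqref{masses} give the lower bound in \eqref{bounds}. Finiteness was noted after \eqref{dec}. The formula in (a) follows from Proposition \ref{interp} and $\rho_*\ge\|m\|_\infty$. For the continuity, Proposition \ref{pert} bounds $\limsup\rho_+$, while \eqref{bounds} and the continuity of each $m_n$ bound $\liminf\rho_-$. Part (b) follows from Proposition \ref{distr}. Part (c) follows from Lemma \ref{filter} with $\nu=\mu$ and from Lemma \ref{flat}. In all three cases $\rho=\max\{\rho_*,\|\sigma\|_\lambda\}$, so Propositions \ref{lower} and \ref{psign} give the last assertions.
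\end{pf}

\begin{rem}\label{generic}
Let $\lambda=0$. For $\xi<\omega_1^2$, the potential $\beta+\xi$ has frequencies $\sqrt{\omega_n^2-\xi}$. Consider a finite rational combination $q_0\pi/L+\sum_nq_n\sqrt{\omega_n^2-\xi}$, and let $n_0\ge1$ be the first index with $q_{n_0}\ne0$. This function is analytic for $\xi<\omega_{n_0}^2$, and its derivative blows up at $\omega_{n_0}^2$. Its zeros are therefore isolated. Hence \eqref{NR} fails for at most countably many $\xi$.
\end{rem}

\begin{rem}
Let $\lambda=0$ and let $\beta$ be constant, so that $\phi_n=\sqrt{2/L}\sin(k_nx)$. By Remark \ref{generic}, there are nonresonant constants arbitrarily close to $0$.
\begin{itemize}
\item For the uniform load $g=1$ we have $|m_n|=1/k_n$. Thus $\rho=L$ if $\beta=0$, and $\rho=2L/\pi$ if $\beta$ is nonresonant.
\item For $g(x)=\cos(x^2/\varepsilon)$, van der Corput's lemma gives $\|m\|_\infty=O(\sqrt\varepsilon)$. As $\varepsilon\to0$, we get $\rho\to2L/\pi$ if $\beta=0$, and $\rho\to0$ if $\beta$ is nonresonant.
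\item For a unit point force at $L/2$ we have $|m_n|=1/\sqrt2$ for all $n$. If $\beta$ is nonresonant, Lemmas \ref{filter} and \ref{kron} and the single-mode bound show that every modal truncation has critical ratio $1/\sqrt2$. For the string, $\rho=1$.
\end{itemize}
\end{rem}

\section{Dirichlet-Dirichlet case}\label{sDD}

\subsection{Feedback design and optimality}

System \eqref{DD} has the same diagonal form. This time $k_n=n\pi/L$, and
\[
\omega_n=k_n+O(1/n),\qquad\phi_n'(x)=\sqrt{2/L}\,k_n\big(\cos(k_nx)+O(1/n)\big),
\]
with the same uniformity as in \eqref{asy}. Solutions are understood by transposition, that is,
\[
u_n''-2\lambda u_n'+|s_n|^2u_n=\phi_n'(0)p-\phi_n'(L)U .
\]
Thus $z_n=-(u_n'-\overline{s_n}u_n)/\phi_n'(L)$ satisfies \eqref{modal} with
\[
m_n=-\frac{\phi_n'(0)}{\phi_n'(L)}=-e^{-ik_nL}+O(1/n).
\]
So \eqref{mmu} holds with $\mu=\sigma=-\delta_L$, again with no remainder if $\beta=-\lambda^2$. As $|\phi_n'(L)|$ is comparable to $\omega_n$, the quantity $\|z\|_2^2$ is equivalent to the energy of \eqref{DD}.

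The only other properties of $k_n$ used in Section \ref{design} and Proposition \ref{lower} are $e^{-4iLk_n}=1$ and $k_{n+1}-k_n=\pi/L$. Both still hold, so those results apply to \eqref{DD}.

\subsection{Conclusion}

We have $\|\sigma\|_\lambda=e^{\lambda L}$ and $|m_n|\to1=\|\sigma\|$. The proof of Theorem \ref{T1} now gives the following result; Lemma \ref{flat} is not needed because $\mu=\sigma$.

\begin{thm}\label{T2}
Consider \eqref{DD} under \textbf{(A1)} and \textbf{(A2)}. Then $e^{\lambda L}\le\rho_-\le\rho_+<\infty$. If $\beta=-\lambda^2$, then $\rho=e^{\lambda L}$. If $\lambda=0$ and $\beta$ is nonresonant, then
\[
\rho=\sup_n\left|\frac{\phi_n'(0)}{\phi_n'(L)}\right| ,
\]
and $\rho_\pm$ are continuous at $(0,\beta)$. In both cases, if $M<\rho P$, a single disturbance forces \eqref{growth} for every control with $|U|\le M$.
\end{thm}

\begin{rem}
Let $\lambda=0$ and let $\beta\in C^1([0,L])$ be nonresonant. Multiplying the eigenvalue equation by $\phi_n'$ gives $\phi_n'(L)^2-\phi_n'(0)^2=\int_0^L\beta'\phi_n^2\,dx$. Hence $\rho=1$ if $\beta$ is nondecreasing, as for a collocated disturbance. If $\beta$ is nonincreasing and not constant, then $\rho>1$.
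\end{rem}

\section{Concluding remarks}\label{rem}

We have determined the critical control amplitude for nonresonant conservative strings, for all conservative strings \eqref{DN} under distributed loads, and for the family $\beta=-\lambda^2$, always under \textbf{(A2)}. Our laws can be combined with rapid stabilization. If $v$ denotes the bounded response from rest that they produce, then $u-v$ solves the undisturbed equation driven by any additional control, and the feedback of \cite{SCK} applies to it. The amplitude of this additional term depends on the initial state and is not counted in $\rho$.

Several questions remain open. Outside the family $\beta=-\lambda^2$, we have only bounds when $\lambda>0$, and when point or boundary disturbances act on a resonant string. We do not settle the borderline $M=\rho P$ in general, nor whether the sign feedback keeps the energy bounded above the threshold. We have no estimate for the memory of the optimal laws or for the resulting energy bound. Finally, the recovery of $p$ differentiates a mode of the state, and we have not studied its sensitivity to measurement errors.

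\end{document}
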